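\documentclass[12pt]{amsart}
\usepackage{a4wide,amssymb,esint}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}[prop]{Lemma}
\newtheorem{coro}[prop]{Corollary}
\newtheorem{remark}[prop]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\def\d{\mathsf{d}}
\def\g{\mathsf{g}}
\def\cd{\mathsf{c}_{\d}}
\def\Rd{\R^{\d}}
\def\ep{\varepsilon}
\def\mub{\mu_\beta}
\def\muv{\mu_\infty}
\def\indic{\mathbf{1}}
\def\dist{\operatorname{dist}}
\def\cA{\mathcal{A}}
\def\cR{\mathcal{R}}
\def\cP{\mathcal{P}}
\def\cH{\mathcal{H}}
\def\cL{\mathcal{L}}
\def\cN{\mathcal{N}}

\begin{document}

\title[Rates and boundary layer for the thermal equilibrium measure]{Convergence rates and boundary layer expansion for the thermal equilibrium measure}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
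We study the thermal equilibrium measure of a Coulomb gas in dimension $\d\ge2$ as the inverse temperature $\beta$ tends to infinity. The Laplacian of the confining potential is assumed positive and Lipschitz near the contact set of the associated obstacle problem. Armstrong and Serfaty proved that the electric potential converges uniformly at rate $\beta^{-1}$ when the free boundary is regular. We show that this rate holds if and only if the free boundary has no singular point whose blow-up has rank one or two. If there is a point of rank one, the error has exact order $\beta^{-1}\log\beta$. In the plane, the only remaining possibility is an error equivalent to $\beta^{-1}\log\log\beta$. When the confining potential is smooth near the contact set and there are no singular points, we expand the density to all orders in $\beta^{-1/2}$. The relative error is uniform in the whole space, including the boundary layer and the tail.
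\end{abstract}

\maketitle

\section{Introduction}

\subsection{Setting of the problem}
Let $\g(x)=-\log|x|$ if $\d=2$ and $\g(x)=|x|^{2-\d}$ if $\d\ge3$, so that $-\Delta\g=\cd\delta_0$ for a constant $\cd>0$. A large system of particles in $\Rd$ which repel through $\g$ and are confined by a potential $V$ is governed at leading order by the energy
\[
\mathcal E(\mu):=\frac12\iint\g(x-y)\,d\mu(x)\,d\mu(y)+\int V\,d\mu .
\]
Its minimizer among probability measures is the \emph{equilibrium measure} $\muv$, whose support $\Sigma$ is called the \emph{droplet}. Write $h^\mu:=\g*\mu$. The measure $\muv$ is characterized by the existence of a constant $c_\infty$ for which
\[
\zeta:=h^{\muv}+V-c_\infty
\]
is nonnegative and vanishes on $\Sigma$. If $V\in C^2$, then $\zeta\in C^{1,1}_{\rm loc}$ solves an obstacle problem with compact \emph{contact set} $\Lambda:=\{\zeta=0\}$ (see \cite{Ca,Se}):
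\begin{equation}\label{op}
\Delta\zeta=\Delta V\,\indic_{\{\zeta>0\}},\qquad \muv=\rho\,\indic_\Lambda,\qquad\text{where }\rho:=\frac{\Delta V}{\cd}.
\end{equation}

At inverse temperature $\beta$, the energy is replaced by the free energy
\[
\mathcal E_\beta(\mu):=\mathcal E(\mu)+\frac1\beta\int\mu\log\mu .
\]
Its minimizer $\mub$ is the \emph{thermal equilibrium measure}. It serves as the reference measure in the microscopic analysis of the gas \cite{AS2,Se}, and it satisfies $h^{\mub}+V+\beta^{-1}\log\mub=c_\beta$ for a constant $c_\beta$. To compare the two measures we set
\[
\ep:=(\cd\beta)^{-1/2},\qquad u_\beta:=\beta\big(h^{\mub}-c_\beta-h^{\muv}+c_\infty\big),\qquad M_\beta:=\|u_\beta\|_{L^\infty(\Rd)}.
\]
The function $u_\beta$ controls the density as well as the potential, because
\begin{equation}\label{equ}
\mub=e^{-\beta\zeta-u_\beta},\qquad \ep^2\Delta u_\beta=\muv-\mub .
\end{equation}

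The limit $\beta\to\infty$ was considered for particular potentials in \cite{Ki,RSY}. On compact manifolds, Berman \cite{Be} obtained the analogue of $M_\beta\le C\log\beta$. The most precise result that we know of is \cite[Theorem 1]{AS}, due to Armstrong and Serfaty. They assume that $\Delta V>0$ near $\Sigma$, that $\partial\Sigma\in C^{1,1}$, and that $\zeta\ge c\min(\dist(\cdot,\Sigma)^2,1)$, and they prove $M_\beta\le C$. Inside $\Sigma$ they also approximate $\mub$ by explicit functions, up to a power of $\beta^{-1}$ and an error $\exp(-C\log^2(\beta\dist(x,\partial\Sigma)^2))$. In the boundary layer and outside $\Sigma$, their estimates determine $\mub$ up to a bounded factor.

In this paper we find exactly which free boundaries allow the bound $M_\beta\le C$. In the smooth case we then compute the bounded factor to all orders.

As in \cite{AS}, the basic tool is the maximum principle. We use it to reduce the upper bound on $u_\beta$ to the linear inequality
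\begin{equation}\label{lin}
-\ep^2\Delta\psi+\muv\psi\ge e^{-\beta\zeta}.
\end{equation}
Where the droplet is thick, the term $\muv\psi$ absorbs the source. We show that the rest of the source is concentrated near a set whose codimension is the rank of the nearby singular points. Such a source has a potential of size $\ep^2$ when this codimension is at least three. For the geometric step we adapt Caffarelli's proof of uniqueness of blow-ups \cite{Ca} to points which are only approximately singular.

The expansion is constructed by matched asymptotics. Its leading profile is known at a formal level in the physics of non-neutral plasmas \cite{DO}. Boundary layers for Poisson--Boltzmann equations along a fixed wall are analyzed in \cite{LL}. Here there is no wall, and the layer is coupled at each order to a harmonic function outside the droplet. The first of these functions involves the harmonic extension of $\log\Delta V$, which also appears for the determinantal planar gas \cite{AHM,Am}.

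\subsection{Assumptions and results}
Let $\widetilde V:=V$ if $\d\ge3$ and $\widetilde V:=V-\log(1+|x|)$ if $\d=2$. We take the growth conditions of \cite{AS} in the following form: for some $\beta_0>0$,
\begin{equation}\label{A1}
V\in C^2(\Rd),\qquad\lim_{|x|\to\infty}\widetilde V=+\infty,\qquad\int e^{-\beta_0\widetilde V}\big(1+\indic_{\d=2}\,|x|\log^2(2+|x|)\big)\,dx<\infty .
\end{equation}
We also assume that
\begin{equation}\label{A2}
\Delta V\text{ is positive and Lipschitz in a neighborhood of }\Lambda .
\end{equation}
We make no assumption on $\partial\Lambda$ or on the growth of $\zeta$ near $\Lambda$, and $\Lambda$ may be larger than $\Sigma$.

By \cite{Ca} (see \cite{FGS,CSV} for variable right-hand sides), at each $x_0\in\partial\Lambda$ the functions $r^{-2}\zeta(x_0+rx)$ converge locally uniformly as $r\to0$. There are two cases. At a \emph{regular} point the limit is $\frac12\Delta V(x_0)(x\cdot e)_+^2$ for a unit vector $e$. At a \emph{singular} point it is $\frac12A_{x_0}x\cdot x$, for a symmetric matrix $A_{x_0}\ge0$ with trace $\Delta V(x_0)$, and $\Lambda$ has density zero at $x_0$. We define
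\[
k:=\min\{\operatorname{rank}A_{x_0}:x_0\text{ singular}\},
\]
with $k=\infty$ if there is no singular point.

\begin{theo}\label{th1}
Assume \eqref{A1} and \eqref{A2}. There are $c,C>0$, depending on $V$ and $\d$, such that for all large $\beta$ we have $\mub\le\|\muv\|_{L^\infty}e^{-\beta\zeta}$ and the following statements hold.
\begin{enumerate}
\item[(i)] If $k\ge3$, then $M_\beta\le C$. In this case
\begin{equation}\label{cons}
\mub\ge ce^{-\beta\zeta}\ \text{ in }\Rd,\qquad|c_\beta-c_\infty|\le\frac C\beta,\qquad\|\nabla(h^{\mub}-h^{\muv})\|_{L^\infty(\Rd)}\le\frac C{\sqrt\beta}.
\end{equation}
\item[(ii)] If $k=2$, then $M_\beta\to\infty$ and $M_\beta\le\log\log\beta+C$. If moreover $\d=2$, then $M_\beta/\log\log\beta\to1$.
\item[(iii)] If $k=1$, then $c\log\beta\le M_\beta\le\frac12\log\beta+C$.
\end{enumerate}
In every dimension, each of the upper bounds in {\rm(ii)} and {\rm(iii)} is attained to leading order by some smooth $V$.

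In case {\rm(i)}, suppose also that $V\in C^{2m,\gamma}$ near $\Lambda$, with $m\ge2$ and $\gamma\in(0,1)$. Define $f_0:=\rho$ and $f_{j+1}:=\rho+\ep^2\Delta\log f_j$, as in \cite{AS}. Then for $0\le j\le m-2$, $0\le n\le2(m-j-1)$, and $x\in\Sigma$ with $\dist(x,\partial\Sigma)\ge\ep$,
\begin{equation}\label{bulk}
|\nabla^n(\mub-f_j)(x)|\le C_{m,\gamma}\,\beta^{n/2}\Big(e^{-c\sqrt\beta\,\dist(x,\partial\Sigma)}+\beta^{-j-1}\Big).
\end{equation}
\end{theo}

Thus the estimate $M_\beta\le C$ of \cite{AS} holds if and only if $k\ge3$. In the plane this means that every free boundary point is regular, and a single cusp or double point of the droplet makes the error in the potential of order $\beta^{-1}\log\beta$. For $k=2$ and $\d\ge3$ we do not determine the order of $M_\beta$ for each individual $V$. The estimate \eqref{bulk} replaces the $\exp(-C\log^2)$ error of \cite{AS} by an exponential one. The Lipschitz condition in \eqref{A2} is not assumed in \cite{AS}, and under the hypotheses of that paper our proof does not need it either (Remark~\ref{rem}).

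For the second result we assume that
\begin{equation}\label{A3}
V\text{ is }C^\infty\text{ in a neighborhood of }\Lambda,\qquad k=\infty .
\end{equation}
Then $\Lambda=\Sigma$, the boundary $\Gamma:=\partial\Sigma$ is smooth, and $\zeta$ is smooth up to $\Gamma$ from the side of $\Omega:=\Rd\setminus\Sigma$ \cite{Ca,KN}. Neither $\Sigma$ nor $\Omega$ needs to be connected. Let $\mathbf n$ be the outer unit normal. Near $\Gamma$ we use the coordinates
\[
x=y+s\,\rho(y)^{-1/2}\,\mathbf n(y),\qquad y\in\Gamma,\quad|s|<s_0,
\]
and we fix $\chi\in C_c^\infty(-s_0,s_0)$ equal to $1$ near $0$.

For $\varphi\in C^\infty(\Gamma)$, let $\cH\varphi$ be the bounded harmonic function in $\Omega$ which equals $\varphi$ on $\Gamma$ and has zero flux through large spheres. The flux condition is automatic if $\d=2$, and it fixes the value at infinity if $\d\ge3$. Finally, let $U$ be the increasing solution of
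\begin{equation}\label{defU}
U''=1-e^{-U}\ \text{ in }\R,\qquad U(-\infty)=0,\qquad\lim_{t\to+\infty}(U'(t)-t)=0 .
\end{equation}

\begin{theo}\label{th2}
Assume \eqref{A1}, \eqref{A2} and \eqref{A3}. For $j\ge0$ there exist
\begin{itemize}
\item bounded functions $u_j$ on $\Rd\setminus\Gamma$, smooth up to $\Gamma$ from each side and harmonic in $\Omega$;
\item functions $b_j(y,t)$ on $\Gamma\times(\R\setminus\{0\})$, smooth up to $t=0$ from each side, which are $O(e^{-\lambda|t|})$ together with all their derivatives for every $\lambda<1$;
\end{itemize}
all independent of $\beta$, such that for every $N\ge0$ and all large $\beta$,
\begin{equation}\label{exp}
\mub=\exp\bigg(-\beta\zeta-\sum_{j=0}^N\ep^j\Big(u_j+\chi(s)\,b_j\Big(y,\frac s\ep\Big)\Big)-r_N\bigg),\qquad\|r_N\|_{L^\infty(\Rd)}\le C_N\ep^{N+1}.
\end{equation}
There is a fixed neighborhood $\cN$ of $\Sigma$ such that $|\nabla^nr_N|\le C_{N,n}\ep^{N+1-n}$ in $\cN\setminus\Gamma$ for all $n$. The leading terms are
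\[
u_0=\begin{cases}-\log\rho&\text{in }\Sigma,\\1-\cH\log\rho&\text{in }\Omega,\end{cases}\qquad b_0=U(t)-\Big(1+\frac{t^2}2\Big)\indic_{t>0}.
\]
\end{theo}

In particular, $\mub=\rho(y)e^{-U(s/\ep)}(1+O(\ep))$ when $s=O(\ep)$. At a positive distance from $\Sigma$ we have $\mub=e^{-\beta\zeta-1+\cH\log\rho}(1+O(\ep))$.

\begin{coro}\label{cor}
Under the assumptions of Theorem~\ref{th2}, the three quantities below have asymptotic expansions to all orders in $\ep$, which begin with
\begin{align*}
\beta(c_\infty-c_\beta)&=1-\int_\Gamma\log\rho\,d\omega_\Sigma+O(\ep),\\
\mub(\Omega)&=\ep\,U'(0)\int_\Gamma\sqrt\rho+O(\ep^2),\\
\beta\big(\mathcal E_\beta(\mub)-\mathcal E(\muv)\big)&=\int_\Sigma\rho\log\rho-\ep\,\sigma\int_\Gamma\sqrt\rho+O(\ep^2).
\end{align*}
Here $\omega_\Sigma$ is the probability measure on $\Gamma$ whose potential is constant on $\Sigma$, and
\[
\sigma:=\frac12\int_\R\Big(U-\frac{t_+^2}2\Big)\big(e^{-U}+\indic_{t<0}\big)\,dt .
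\]
\end{coro}

Section~\ref{s2} contains the comparison principle and the reduction to \eqref{lin}. The upper bounds of Theorem~\ref{th1} are proved in Section~\ref{s3}, the lower bounds and examples in Section~\ref{s4}, and \eqref{bulk} in Section~\ref{s5}. Theorem~\ref{th2} and its corollary are proved in Section~\ref{s6}.

\section{The comparison principle and first bounds}\label{s2}

From now on \eqref{A1} and \eqref{A2} hold and $\beta$ is large. The letters $c,C$ denote positive constants independent of $\beta$.

We call $f$ \emph{admissible} if it is bounded and integrable and, when $\d=2$, satisfies $\int|f|\log(2+|x|)<\infty$. If in addition $\int f=0$, then $h^f$ belongs to $W^{2,p}_{\rm loc}$ for all $p<\infty$ and tends to $0$ at infinity. (For $\d=2$, write $h^f(x)=-\int\log(|x-y|/|x|)f(y)\,dy$ and treat separately the regions $|y|\le|x|/2$, $|y-x|\le1$, and the rest.) Let
\[
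\cA:=\Big\{a+h^f:\ a\in\R,\ f\text{ admissible},\ \int f=0\Big\}.
\]
By \cite[Lemmas 2.1 and 2.2]{AS} and their proofs, $\mub$ exists, is unique and admissible, and satisfies \eqref{equ}. Hence $u_\beta\in\cA$, with limit $\beta(c_\infty-c_\beta)$ at infinity. Since $\zeta-\widetilde V$ is bounded, $e^{-\beta_0\zeta}$ is admissible as well. We set
\[
\cR(v):=\ep^2\Delta v-\muv+e^{-\beta\zeta-v},\qquad\text{so that }\cR(u_\beta)=0 .
\]

\begin{lem}\label{mp}
Let $v\in\cA$ satisfy $\Delta v\ge0$ a.e.\ in $\{v>0\}$. Then $v\le0$ or $v$ is constant. In particular, for $v,v_1,v_2\in\cA$:
\begin{enumerate}
\item[(a)] if $-\ep^2\Delta v+qv\le0$, where $q\ge0$ is not a.e.\ zero, then $v\le0$;
\item[(b)] if $\cR(v_1)\ge\cR(v_2)$, then $v_1\le v_2$.
\end{enumerate}
\end{lem}

\begin{proof}
The function $v_+$ is subharmonic. If the limit of $v$ at infinity is nonpositive, then $v_+=0$. Otherwise $v_+-v$ has compact support, so the nonnegative measure $\Delta v_+$ has total mass $\int\Delta v=0$. Then $v_+$ is bounded and harmonic, hence a positive constant. In (a), a positive constant would violate the inequality. Statement (b) is (a) for $v=v_1-v_2$ and
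\begin{equation}\label{defq}
q=e^{-\beta\zeta}\int_0^1e^{-\tau v_1-(1-\tau)v_2}\,d\tau,
\end{equation}
because $-\ep^2\Delta v+qv=\cR(v_2)-\cR(v_1)$.
\end{proof}

For admissible $\nu\ge0$, write $|\nu|:=\int\nu$ and define
\[
T(\nu):=\inf\big\{\sup\psi:\ \psi\in\cA,\ \psi\ge0,\ -\ep^2\Delta\psi+\muv\psi\ge\nu\big\}.
\]
This functional is monotone, positively homogeneous and subadditive.

\begin{lem}\label{red}
We have
\begin{gather}
-\log\|\muv\|_{L^\infty}\le u_\beta\le1+\log T(e^{-\beta\zeta}),\label{uT}\\
T(\nu)\le2\beta\,\|h^{\nu-|\nu|\muv}\|_{L^\infty}+|\nu|.\label{crude}
\end{gather}
In particular $T(e^{-\beta_0\zeta})\le C\beta$.
\end{lem}

\begin{proof}
The constant $v=-\log\|\muv\|_{L^\infty}$ satisfies $\cR(v)\ge0$, because $\zeta=0$ on $\Sigma$. Next let $\psi$ be a competitor for $T(e^{-\beta\zeta})$, and let $\tau:=\sup\psi>0$. Then
\[
\cR\Big(\log\tau+\frac\psi\tau\Big)\le\frac{\muv\psi-e^{-\beta\zeta}}\tau-\muv+\frac{e^{-\beta\zeta}}\tau\le0 .
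\]
Lemma~\ref{mp} gives \eqref{uT}. For \eqref{crude}, put $h=h^{\nu-|\nu|\muv}$ and use the competitor $\beta(h+\|h\|_{L^\infty})+|\nu|$.
\end{proof}

The lower bound in \eqref{uT} is the estimate $\mub\le\|\muv\|_{L^\infty}e^{-\beta\zeta}$. The next lemma improves \eqref{crude} for sources located where the droplet is thick.

\begin{lem}\label{thick}
Let $E$ be compact, $R\ge\beta^{-1/2}$ and $\theta>0$. If $\muv(B_R(x))\ge\theta R^\d$ for every $x\in E$, then $T(\indic_E)\le C\beta R^2/\theta$.
\end{lem}

\begin{proof}
We first solve $-\ep^2\Delta\psi+\muv\psi=\indic_E$ in $\cA$. Let $B$ be a ball containing $\Lambda\cup E$. On $\R\times L^\infty(B)$, the map
\[
(a,f)\mapsto\Big(\int f,\ f+\muv(a+\beta h^f)\Big)
\]
is a compact perturbation of the identity. It is injective by Lemma~\ref{mp}(a), hence onto. The preimage of $(0,\indic_E)$ gives a solution $\psi=a+\beta h^f$, and $\psi\ge0$ by the same lemma.

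Lemma~\ref{mp}, applied to $\psi-\max_E\psi$, shows that $\tau:=\sup\psi$ is attained at some $x\in E$. We use the mean value formula $\fint_{B_{2R}(x)}\psi-\psi(x)=\int G\Delta\psi$. Its kernel satisfies $G\ge0$, $\int G\le CR^2$, and $G\ge cR^{2-\d}$ on $B_R(x)$. It gives
\[
\fint_{B_{2R}(x)}(\tau-\psi)+\ep^{-2}\int G\muv\psi\le C\beta R^2 .
\]
Since $\muv$ is bounded and $\beta R^2\ge1$, the left-hand side is at least
\[
cR^{-\d}\int_{B_R(x)}\big((\tau-\psi)+\psi\big)\muv\ge c\,\theta\tau.\qedhere
\]
\end{proof}

\section{Study of the singular set and upper bounds}\label{s3}

\subsection{Blow-ups with moving centers}
Write $\zeta_{x,r}:=r^{-2}\zeta(x+r\,\cdot)$. We recall two facts.

The first is compactness. Since $\zeta\ge0$ is locally $C^{1,1}$, the function $\sqrt\zeta$ is locally Lipschitz. Suppose that
\begin{equation}\label{seq}
x_n\to x_0\in\Lambda,\qquad r_n\to0,\qquad\zeta(x_n)\le r_n^2 .
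\end{equation}
Then a subsequence of $\zeta_{x_n,r_n}$ converges in $C^1_{\rm loc}$ to a function $\zeta_*\ge0$ with bounded Hessian, which solves $\Delta\zeta_*=\Delta V(x_0)\indic_{\{\zeta_*>0\}}$ in $\Rd$. Such global solutions are convex \cite{Ca}. The convergence also holds in $W^{2,p}_{\rm loc}$ for all $p<\infty$. Indeed, the Laplacians are bounded and converge pointwise on $\{\zeta_*>0\}$. On $\{\zeta_*=0\}$ they are nonnegative and tend weakly to $0$, so they converge strongly there too.

The second fact concerns the functional of Alt, Caffarelli and Friedman \cite{ACF}. For a unit vector $e$, let
\[
\Phi_e(\zeta;z,r):=\frac1{r^4}\prod_\pm\int_{B_r(z)}\frac{|\nabla(\partial_e\zeta)_\pm|^2}{|x-z|^{\d-2}}\,dx .
\]
It is invariant under the rescaling above. It is continuous in $z$ and under convergence of $\zeta$ in all the spaces $W^{2,p}_{\rm loc}$. Near $\Lambda$, the function $\partial_e\zeta$ is Lipschitz, and $\Delta(\partial_e\zeta)_\pm\ge-C$ by \eqref{op} and \eqref{A2}. The almost monotonicity theorem of Caffarelli, Jerison and Kenig \cite{CJK} (see also \cite[Chapter 2]{PSU}) therefore applies at the zeros of $\partial_e\zeta$. It provides $C,\delta,\bar r>0$ such that
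\begin{equation}\label{acf}
\Phi_e(\zeta;z,r)\le\Phi_e(\zeta;z,R)+CR^\delta\quad\text{if }\partial_e\zeta(z)=0,\ \dist(z,\Lambda)\le\bar r,\ 0<r\le R\le\bar r .
\end{equation}
For a quadratic polynomial $p$ with Hessian $P$ and a zero $z$ of $\partial_ep$, we have $\Phi_e(p;z,r)=\gamma_\d|Pe|^4$ with $\gamma_\d>0$. Hence $\Phi_e(\zeta;x_0,0+)=\gamma_\d|A_{x_0}e|^4$ at a singular point. At regular points and interior points of $\Lambda$ this limit is $0$, because the derivative $\partial_e$ of the blow-up does not change sign.

\begin{lem}\label{blow}
Assume \eqref{seq}, and suppose that $\zeta_{x_n,r_n}\to p$, where $\Delta p=\Delta V(x_0)$ in $\Rd$. Then $x_0$ is singular and $D^2p=A_{x_0}$. Moreover, if $R_n\to0$ and $R_n/r_n\to\infty$, then $\zeta_{x_n,R_n}\to\frac12A_{x_0}x\cdot x$.
\end{lem}

\begin{proof}
\emph{Step 1.} By Liouville's theorem, $P:=D^2p$ is constant. Take $e$ with $Pe\ne0$. The affine function $\partial_ep$ changes sign, so there are zeros $z_n=x_n+O(r_n)$ of $\partial_e\zeta$. They satisfy
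\begin{equation}\label{zn}
\Phi_e(\zeta;z_n,r_n)\to\gamma_\d|Pe|^4>0 .
\end{equation}
Apply \eqref{acf} at $z_n$, let $n\to\infty$, and then let $R\to0$. We obtain $\gamma_\d|Pe|^4\le\Phi_e(\zeta;x_0,0+)$. Thus $x_0$ is singular and $|Pe|\le|A_{x_0}e|$ for every $e$.

Let $(e_i)$ be an orthonormal eigenbasis of $A_{x_0}$, with eigenvalues $\lambda_i$. Then $Pe_i\cdot e_i\le|Pe_i|\le\lambda_i$. The two matrices have the same trace, so these are equalities, and $P=A_{x_0}$.

\emph{Step 2.} Let $\zeta_*$ be a subsequential limit of $\zeta_{x_n,R_n}$. It vanishes at $0$. Since $(z_n-x_n)/R_n\to0$, we deduce from \eqref{acf} and \eqref{zn} that
\[
\Phi_e(\zeta_*;0,\lambda)=\lim_n\Phi_e(\zeta;z_n,\lambda R_n)\ge\gamma_\d|Pe|^4>0\qquad\text{for all }\lambda>0 .
\]
Hence $0$ is a singular point of $\zeta_*$. The convex set $\{\zeta_*=0\}$ then has density zero at one of its points, so it has measure zero. Thus $\Delta\zeta_*=\Delta V(x_0)$ in $\Rd$, and Step 1 at the scale $R_n$ gives $D^2\zeta_*=A_{x_0}$. Since $\zeta_*\ge0=\zeta_*(0)$, the result follows.
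\end{proof}

\subsection{Proof of the upper bounds}
We consider the sublevel sets of $\zeta$ and their thin parts,
\[
E_r:=\{\zeta\le r^2\},\qquad S_{r,K}:=\big\{x\in E_r:\ |\Lambda\cap B_{Kr}(x)|<r^\d/K\big\}.
\]
The set $S_{r,K}$ decreases as $K$ increases, and $E_r\setminus S_{r,K}$ is compact.

\begin{lem}\label{thin}
There are $K\ge1$ and $r_0,C>0$ such that the following holds for $r\le r_0$. If $k=\infty$, then $S_{r,K}$ is empty. If $k<\infty$, then
\begin{equation}\label{vol}
|S_{r,K}\cap B_R(x)|\le Cr^kR^{\d-k}\qquad\text{for all }x\in\Rd,\ R>0 .
\end{equation}
\end{lem}

\begin{proof}
Fix $x_0\in\Lambda$. We claim that there is an integer $n$ such that, for all $r\le1/n$, the set $S:=S_{r,n}\cap B_{1/n}(x_0)$ has the following property. If $x_0$ is not singular, then $S$ is empty. If $x_0$ is singular, then
\begin{equation}\label{slice}
x,y\in S\ \text{ and }\ x-y\in\operatorname{Ran}A_{x_0}\quad\Longrightarrow\quad|x-y|\le nr .
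\end{equation}

Suppose that this fails for every $n$. We then have $r_n\le1/n$ and points $x_n\in S_{r_n,n}$ tending to $x_0$. The contact sets of $\zeta_{x_n,r_n}$ have measure less than $1/n$ in $B_n$. Along a subsequence Lemma~\ref{blow} therefore applies, and $x_0$ is singular. So it is \eqref{slice} that fails, and we may take $x_n$ together with $y_n\in E_{r_n}$ such that
\[
y_n-x_n\in\operatorname{Ran}A_{x_0},\qquad nr_n<R_n:=|y_n-x_n|\le2/n .
\]
Along a subsequence, $(y_n-x_n)/R_n$ tends to a unit vector $e\in\operatorname{Ran}A_{x_0}$. Lemma~\ref{blow} gives $\frac12A_{x_0}e\cdot e=\lim\zeta(y_n)/R_n^2=0$, which is impossible. This proves the claim.

At a singular point, slice $S$ parallel to a $k$-dimensional subspace of $\operatorname{Ran}A_{x_0}$. By \eqref{slice} each slice has diameter at most $nr$, so Fubini's theorem gives \eqref{vol} for $S$. Finally, finitely many of the balls $B_{1/n}(x_0)$ cover $\Lambda$, and they cover $E_r$ for small $r$. We take for $K$ the largest of the corresponding integers $n$.
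\end{proof}

\begin{prop}\label{upper}
Let $\tau_\beta:=\sqrt\beta$ if $k=1$, $\tau_\beta:=\log\beta$ if $k=2$, and $\tau_\beta:=1$ if $k\ge3$. Then $M_\beta\le\log\tau_\beta+C$.
\end{prop}

\begin{proof}
Let $\beta^{-1/2}\le r\le r_0$ and $S:=S_{r,K}$. Since $\muv\ge c\indic_\Lambda$, Lemma~\ref{thick} with $R=Kr$ gives $T(\indic_{E_r\setminus S})\le C\beta r^2$.

If $S$ is not empty, let $B$ be a fixed closed ball containing $E_{r_0}$. For $x\in B$, \eqref{vol} gives
\begin{align*}
|h^{\indic_S-|S|\muv}(x)|&\le C|S|+C\int_0^1|S\cap B_R(x)|\,R^{1-\d}\,dR\\
&\le Cr^k+Cr^2+Cr^k\int_r^1R^{1-k}\,dR\le Cr^2\tau_\beta .
\end{align*}
The same bound holds outside $B$ by the maximum principle. By \eqref{crude} and subadditivity, $T(\indic_{E_r})\le C\beta r^2\tau_\beta$.

Now let $J:=\lceil\log\beta\rceil$ and $r_j:=\sqrt{j/\beta}$. We have
\[
e^{-\beta\zeta}\le\sum_{j=1}^Je^{1-j}\indic_{E_{r_j}}+\frac C\beta\,e^{-\beta_0\zeta}.
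\]
Hence $T(e^{-\beta\zeta})\le C\tau_\beta\sum_jje^{-j}+C\le C\tau_\beta$, and we conclude with \eqref{uT}.
\end{proof}

This proves the upper bounds in Theorem~\ref{th1}. When $M_\beta\le C$, the first two estimates in \eqref{cons} follow from \eqref{equ} and from the value of $u_\beta$ at infinity. The third is the interior gradient estimate on balls of radius $\ep$, since $u_\beta$ and $\ep^2\Delta u_\beta$ are bounded.

\begin{remark}\label{rem}
Suppose that $\zeta\ge c\min(\dist(\cdot,\Sigma)^2,1)$, and that $\muv(B_r(x))\ge cr^\d$ for all $x\in\Sigma$ and $r\le1$. This is the case under the hypotheses of \cite{AS}. Then Lemma~\ref{thick} applies to all of $E_r$, and we obtain $M_\beta\le C$ without Lemma~\ref{thin} and without the Lipschitz condition.
\end{remark}

\section{Lower bounds and optimality}\label{s4}

We need a power rate of convergence at points of rank one. For constant $\Delta V$, stronger results are due to Weiss \cite{We} in the plane and to Figalli and Serra \cite{FS} in all dimensions. The weaker statement below has a direct proof under \eqref{A2}.

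\begin{lem}\label{rate}
Suppose that $0$ is a singular point with blow-up $\frac12\Delta V(0)x_1^2$, and let $B_r':=B_r\cap\{x_1=0\}$. There is $\delta>0$ such that, for small $r$,
\[
\muv(B_r)\le Cr^{\d+\delta},\qquad\fint_{B_r'}\zeta\le Cr^{2+\delta}.
\]
\end{lem}

\begin{proof}
Let $I(r):=r^{-2}\fint_{B_r'}\zeta$, so that $I\ge0$ and $I(0+)=0$. Since $\zeta(0)=0$,
\[
\zeta(x)=V(x)-V(0)+\int\big(\g(x-y)-\g(y)\big)\,d\muv(y).
\]
By \eqref{A2}, $V\in C^{2,1/2}$ near $0$. Averaging over $B_r'$, we find a constant $a$ such that
\[
I(r)=a+O(\sqrt r)+\int r^{-\d}\mathcal K(y/r)\,d\muv(y),\qquad\mathcal K(y):=\fint_{B_1'}\big(\g(x-y)-\g(y)\big)\,dx .
\]
The kernel $\g$ is locally integrable on hyperplanes, so $|\mathcal K(y)|\le C|y|^{1-\d}$ for $|y|\le2$. For $|y|\ge2$, Taylor's formula and $\Delta\g=0$ give $\mathcal K=\kappa+O(|y|^{-\d-1})$, where
\[
\kappa(y):=-\frac{\partial_1^2\g(y)}{2(\d+1)}=\frac{c}{|y|^\d}\Big(1-\d\,\frac{y_1^2}{|y|^2}\Big),\qquad c>0 .
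\]
Therefore
\begin{equation}\label{Ir}
I(r)=a+\int_{|y|>r}\kappa\,d\muv+O\big(\eta(r)+\sqrt r\big),\qquad\eta(r):=\int\frac{r|y|}{(r+|y|)^2}\,\frac{d\muv(y)}{|y|^\d}.
\end{equation}
We have $\eta(0+)=0$, because $\muv$ is bounded and has density zero at $0$. On $\Lambda$ we have $y_1=o(|y|)$ as $y\to0$, so $\kappa\ge c|y|^{-\d}$ on $\Lambda$ near $0$. Letting $r\to0$ in \eqref{Ir}, we see that $\kappa\in L^1(\muv)$ and $a=-\int\kappa\,d\muv$. Inserting this value into \eqref{Ir} yields
\begin{equation}\label{Ir2}
I(r)+c\int_{B_r}\frac{d\muv(y)}{|y|^\d}\le C\big(\eta(r)+\sqrt r\big).
\end{equation}
Now set
\[
Q(r):=\sqrt r+\int\frac r{r+|y|}\,\frac{d\muv(y)}{|y|^\d},\qquad\text{so that }rQ'(r)=\tfrac12\sqrt r+\eta(r).
\]
The part of this integral over $\{|y|>r\}$ is at most $2\eta(r)$, and the rest is bounded by \eqref{Ir2}. Hence $\delta Q\le rQ'$ for some $\delta>0$ and all small $r$, which gives $Q(r)\le Cr^\delta$. The lemma follows, since $\muv(B_r)\le2r^\d Q(r)$ and $I\le C(\eta+\sqrt r)\le CQ$.
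\end{proof}

\begin{proof}[Proof of the lower bounds in Theorem~\ref{th1}]
Place the origin at a singular point of rank $k$. By \eqref{equ},
\[
u_\beta(0)-\fint_{\partial B_R}u_\beta=\frac1{\ep^2|\partial B_1|}\int_0^R(\mub-\muv)(B_r)\,r^{1-\d}\,dr .
\]
Since $\mub\ge e^{-M_\beta}e^{-\beta\zeta}$, we get for every $R>0$
\begin{equation}\label{low}
\beta\int_0^Rr^{1-\d}\int_{B_r}e^{-\beta\zeta}\,dx\,dr\le Ce^{M_\beta}\Big(M_\beta+\beta\int_0^R\muv(B_r)\,r^{1-\d}\,dr\Big).
\end{equation}

\emph{Step 1: rank one.} Take $R=\beta^{-1/(2+\delta)}$, with $\delta$ from Lemma~\ref{rate}. The last term in the parentheses is then bounded. Let $2\beta^{-1/2}\le r\le R$. By Chebyshev's inequality, $\zeta\le C/\beta$ on half of $B'_{r/2}$. As $\sqrt\zeta$ is Lipschitz, a bound of the same form holds within distance $\beta^{-1/2}$ of that set. Thus $\int_{B_r}e^{-\beta\zeta}\ge c\beta^{-1/2}r^{\d-1}$, and \eqref{low} gives
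\[
(M_\beta+1)e^{M_\beta}\ge c\sqrt\beta\,R=c\,\beta^{\delta/(4+2\delta)} .
\]
This proves $M_\beta\ge c\log\beta$.

\emph{Step 2: rank two.} Take $R=L\beta^{-1/2}$ with $L\ge2$ fixed. The last term in the parentheses tends to $0$, because $\Lambda$ has density zero at the origin. The left-hand side of \eqref{low} tends to
\[
\int_0^Lr^{1-\d}\int_{B_r}e^{-\frac12A_0x\cdot x}\,dx\,dr\ge c\log L .
\]
Since $L$ is arbitrary, $M_\beta\to\infty$.

\emph{Step 3: sharpness.} Suppose that near the origin $\Lambda$ is a smooth submanifold of codimension $k\in\{1,2\}$. There we have $\muv=0$ and $\zeta\le C\dist(\cdot,\Lambda)^2$. So for a small fixed $R$ and $\beta^{-1/2}\le r\le R$,
\[
\int_{B_r}e^{-\beta\zeta}\ge c\beta^{-k/2}r^{\d-k}.
\]
Now \eqref{low} gives $M_\beta e^{M_\beta}\ge c\tau_\beta$. Together with Proposition~\ref{upper}, this shows that $M_\beta/\log\tau_\beta\to1$. The argument applies whenever $k=\d=2$, because a point with a positive definite blow-up is isolated in $\Lambda$.

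To construct examples in any dimension, start from $V_0=|x|^2$. Its contact set is a ball $\Lambda_0$, and we call $\zeta_0$ the corresponding function. Let $Y$ be a round sphere of dimension $\d-k$ disjoint from $\Lambda_0$. Let $0\le\phi\le1$ be a smooth cutoff, equal to $1$ near $Y$ and supported in a small tubular neighborhood of $Y$. Set
\[
V:=V_0+\phi\,\big(\dist(\cdot,Y)^2-\zeta_0\big).
\]
This smooth potential has the same equilibrium measure as $V_0$, with $\zeta=(1-\phi)\zeta_0+\phi\dist(\cdot,Y)^2$. Its contact set is $\Lambda_0\cup Y$, and $\Delta V=2k$ on $Y$. The singular points are the points of $Y$, and they have rank $k$.
\end{proof}

\section{Exponential convergence in the bulk}\label{s5}

We finish the proof of Theorem~\ref{th1} by proving \eqref{bulk}. As in \cite{AS}, we study the quotient $\mub/f_j$, but we estimate it with a barrier.

Near $\Lambda$, the function $f_j$ is bounded in $C^{2(m-j-1),\gamma}$ and bounded below by a positive constant. Moreover $\|f_{j+1}-f_j\|_{C^{2(m-j-2),\gamma}}\le C\ep^{2j+2}$. These facts follow by induction from $f_{j+2}-f_{j+1}=\ep^2\Delta\log(f_{j+1}/f_j)$. In the interior of $\Sigma$, the function $v:=\log(f_j/\mub)=u_\beta+\log f_j$ is uniformly bounded and solves
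\begin{equation}\label{eqv}
\ep^2\Delta v=f_j(1-e^{-v})+(f_{j+1}-f_j).
\end{equation}
We may write $f_j(1-e^{-v})=qv$, where $q\ge c_0^2$ for some $c_0>0$. Let $D:=\dist(x,\partial\Sigma)$. On $B_D(x)$, compare $\pm v$ with the supersolution
\[
z\mapsto C\ep^{2j+2}+Ce^{-c_0D/(\ep\sqrt\d)}\sum_{i=1}^\d\cosh\frac{c_0(z_i-x_i)}\ep,
\]
which exceeds $|v|$ on $\partial B_D(x)$ if $C$ is large. We obtain $|v(x)|\le C(\ep^{2j+2}+e^{-cD/\ep})$.

If $D\ge\ep$, rescale \eqref{eqv} from $B_{\ep/2}(x)$ to the unit ball. Interior $W^{2,p}$ and Schauder estimates give the same bound for $\ep^n|\nabla^nv(x)|$, for all $n\le2(m-j-1)$. Since $\mub-f_j=f_j(e^{-v}-1)$, this proves \eqref{bulk}.

\section{Study of the boundary layer and iterative approximation}\label{s6}

In this section we also assume \eqref{A3}. For $w=\beta\zeta+v$, \eqref{op} gives
\begin{equation}\label{Rw}
\cR(v)=\ep^2\Delta w-\rho+e^{-w}.
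\end{equation}
The coefficients of this expression are smooth across $\Gamma$. We first make it vanish in the sense of formal series, and then estimate the error.

\subsection{The one-dimensional profile}
Problem \eqref{defU} has the first integral
\[
U'=\sqrt{2(U-1+e^{-U})}.
\]
This equation determines a positive increasing function on $\R$ up to translation. As $t\to-\infty$, both $U$ and $U'$ are comparable to $e^t$. As $t\to+\infty$, we have $U\sim t^2/2$, so $1-U''=e^{-U}$ is integrable and $U'-t$ has a limit. Exactly one translation makes this limit zero. The first integral then gives $U=1+t^2/2+O(e^{-t^2/4})$ as $t\to+\infty$.

Let $\cP$ be the set of smooth functions $F$ on $\Gamma\times\R$ with the following property. There are polynomials $F^\pm$ in $t$, with coefficients in $C^\infty(\Gamma)$, such that $F-F^\pm$ and all its derivatives are $O(e^{-\lambda|t|})$ as $t\to\pm\infty$, for every $\lambda<1$. The set $\cP$ is an algebra, stable under differentiation, and the maps $F\mapsto F^\pm$ respect products and derivatives. It contains $U$ and $e^{-U}$, with
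\[
U^-=0,\qquad U^+=1+t^2/2,\qquad(e^{-U})^-=1,\qquad(e^{-U})^+=0 .
\]
Note that $U'$ lies in the kernel of $\partial_t^2-e^{-U}$.

\begin{lem}\label{ode}
For every $F\in\cP$ there is $W\in\cP$ with $\partial_t^2W-e^{-U}W=F$.
\end{lem}

\begin{proof}
The operator $\partial_t^2-1$ is invertible on polynomials. By subtracting from $W$ the polynomial $(\partial_t^2-1)^{-1}F^-$, smoothly cut off to $t<0$, we may assume that $F^-=0$. A solution is then
\[
W(y,t):=U'(t)\int_0^t\frac1{U'(\tau)^2}\int_{-\infty}^\tau F(y,\xi)\,U'(\xi)\,d\xi\,d\tau .
\]
Let $0<\lambda<1$. For $\tau\le0$ the inner integral is $O(e^{(1+\lambda)\tau})$, so $W$ and $\partial_tW$ are $O(e^{\lambda t})$ as $t\to-\infty$. They grow at most polynomially as $t\to+\infty$. The same bounds hold for derivatives in $y$ by the formula, and for higher derivatives in $t$ by the equation. Thus $\partial_t^2W-F^+=e^{-U}W+F-F^+$ and its derivatives are $O(e^{-\lambda t})$ at $+\infty$. Integrating twice gives $W\in\cP$.
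\end{proof}

\subsection{The formal solution}
In $\Sigma$, the equation $a=-\log(\rho-\ep^2\Delta a)$ has a unique formal solution $a=\sum_{j\ge0}\ep^ja_j$ with $a_j\in C^\infty(\Sigma)$. Its odd terms vanish, and $a_0=-\log\rho$.

For a function $f$ which is smooth up to $\Gamma$ on one side, let
\[
\widehat f:=\sum_{i\ge0}\ep^i\,\frac{t^i}{i!}\,\partial_s^if(y,0)
\]
be its Taylor series after the substitution $s=\ep t$. We extend this notation term by term to series in $\ep$. Since $|\nabla s|^2=\rho$ on $\Gamma$, the same substitution turns $\ep^2\Delta$ into a formal operator
\[
\cL=\rho(y)\,\partial_t^2+\sum_{i\ge1}\ep^iL_i .
\]
Here the $L_i$ are differential operators in $(y,t)$ whose coefficients are polynomial in $t$, and $\widehat{\ep^2\Delta f}=\cL\widehat f$. On the side of $\Omega$ we have $\zeta=\frac12\cd s^2+O(s^3)$. Hence $\widehat{\beta\zeta}$ is a series in nonnegative powers of $\ep$, starting with $t^2/2$, and $\cL\widehat{\beta\zeta}=\widehat\rho$.

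\begin{prop}\label{formal}
There are formal series $W=\sum_{j\ge0}\ep^jW_j$ and $H=\sum_{j\ge0}\ep^j\cH\varphi_j$, with $W_j\in\cP$ and $\varphi_j\in C^\infty(\Gamma)$, such that
\begin{equation}\label{match}
\cL W=\widehat\rho-e^{-W},\qquad W^-=\widehat a,\qquad W^+=\widehat{\beta\zeta}+\widehat H .
\end{equation}
Their first terms are given by $W_0=U(t)-\log\rho(y)$ and $\varphi_0=1-\log\rho$.
\end{prop}

\begin{proof}
The series $e^{-W}$ is understood as $\rho(y)e^{-U}\exp(-\sum_{j\ge1}\ep^jW_j)$. Its coefficients lie in $\cP$, and we have $(e^{-W})^-=e^{-W^-}$ and $(e^{-W})^+=0$.

The stated $W_0$ and $\varphi_0$ satisfy \eqref{match} at order $0$. Suppose that \eqref{match} holds up to order $j-1$. At order $j$ its first equation reads
\[
\rho(y)\,(\partial_t^2-e^{-U})W_j=F_j,
\]
where $F_j\in\cP$ is determined by $W_0,\dots,W_{j-1}$. Lemma~\ref{ode} gives a solution $W_j\in\cP$. We remain free to add $\phi(y)U'(t)$ to it, for any $\phi\in C^\infty(\Gamma)$.

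Both $W^-$ and $\widehat a$ solve $\cL X=\widehat\rho-e^{-X}$ up to order $j$, and they agree up to order $j-1$. The difference of their coefficients of order $j$ is therefore a polynomial in the kernel of $\partial_t^2-1$, so it is zero.

Both $W^+$ and $X:=\widehat{\beta\zeta}+\sum_{i<j}\ep^i\widehat{\cH\varphi_i}$ solve $\cL X=\widehat\rho$ up to order $j$, and they agree up to order $j-1$. Hence $W_j^+-X_j$ is affine in $t$. Since $(U')^+=t$ and $(U')^-=0$, we can choose $\phi$ to cancel the linear term without changing $W_j^-$. We then define $\varphi_j:=W_j^+-X_j$, which depends only on $y$. Adding $\ep^j\widehat{\cH\varphi_j}$ to $X$ increases $X_j$ by $\varphi_j$. This gives the last identity of \eqref{match} at order $j$.
\end{proof}

The coefficients in Theorem~\ref{th2} are now defined by
\[
u_j:=a_j\ \text{ in }\Sigma,\qquad u_j:=\cH\varphi_j\ \text{ in }\Omega,\qquad b_j:=W_j-W_j^\pm\ \text{ for }\pm t>0 .
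\]
By \eqref{match}, the polynomials $W_j^\pm$ have degree at most $j+2$. Thus $W_j$ and all its derivatives are $O(\langle t\rangle^{j+2})$, where $\langle t\rangle:=1+|t|$.

\subsection{Proof of Theorem~\ref{th2}}
Let $\cN$ be a bounded neighborhood of $\Sigma$ such that $V$ is smooth near $\overline\cN$. Fix a large integer $J$, on which constants may now depend.

\emph{Step 1: an approximate solution.} Let $\theta:=\vartheta(s/\ep^{3/4})$, where $\vartheta\in C_c^\infty(-1,1)$ equals $1$ on $[-\frac12,\frac12]$. Set
\[
w^{\rm in}:=\sum_{j\le J}\ep^jW_j\Big(y,\frac s\ep\Big),\qquad w^{\rm out}:=\beta\zeta+\sum_{j\le J}\ep^ju_j,\qquad w^*:=\theta w^{\rm in}+(1-\theta)w^{\rm out},
\]
and let $u^*:=w^*-\beta\zeta$. The function $w^*$ is smooth in $\cN$. The function $u^*$ is $C^{1,1}$ and bounded, and outside a compact set it is harmonic with zero flux. By Liouville's theorem, $u^*\in\cA$.

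By \eqref{match}, on each side of $\Gamma$ the sum $\sum_{j\le J}\ep^jW_j^\pm(y,s/\ep)$ is obtained from $w^{\rm out}$ by Taylor expansion in $s$, to degree $J-j$ for $u_j$ and to degree $J+2$ for $\zeta$. For $|s|\le\ep^{3/4}$ we therefore have
\[
w^{\rm in}-w^{\rm out}=\sum_{j\le J}\ep^jb_j+O(\ep^{3J/4}),
\]
where each derivative of the remainder costs at most a factor $\ep^{-1}$. For $|s|\ge\frac12\ep^{3/4}$, the functions $b_j(y,s/\ep)$ and their derivatives are smaller than any power of $\ep$. It follows that, away from $\Gamma$ and for every $n$,
\begin{equation}\label{glue}
\Big|\nabla^n\Big(u^*-\sum_{j\le J}\ep^j(u_j+\chi b_j)\Big)\Big|+|\nabla^n(w^*-w^{\rm in})|\,\indic_{|s|\le\ep^{3/4}}\le C_n\ep^{3J/4-n}.
\end{equation}
In particular $u^*$ is bounded uniformly in $\beta$.

\emph{Step 2: the residual.} We claim that
\begin{equation}\label{res}
|\cR(u^*)|\le C\ep^{J/4}e^{-\beta_0\zeta}\ \text{ in }\Rd,\qquad|\nabla^n\cR(u^*)|\le C_n\ep^{J/4-2n}\ \text{ in }\cN .
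\end{equation}
Consider first the complement of the layer $\{|s|\le\ep^{3/4}\}$. In $\Sigma$, the residual is $O(\ep^{J+1})$ in every $C^n$ norm, by the definition of $a$. In $\Omega$ it equals $e^{-\beta\zeta-u^*}$, and there $\beta\zeta\ge c\ep^{-1/2}$. So \eqref{res} holds outside the layer.

In the layer, \eqref{glue} allows us to replace $w^*$ by $w^{\rm in}$. Let $G(\ep,y,t)$ be the right-hand side of \eqref{Rw} for $w=w^{\rm in}$, written in the variables $(y,t)$. For fixed $(y,t)$ with $|t|\le\ep^{-1/4}$, the function $\eta\mapsto G(\eta,y,t)$ is smooth on $[0,\ep]$. By \eqref{match}, its derivatives of order at most $J$ vanish at $\eta=0$. On this interval,
\[
\Big|\sum_{1\le j\le J}\eta^jW_j\Big|\le C\ep\langle t\rangle^3\le C,\qquad\Big|\partial_\eta^i\sum_{j\le J}\eta^jW_j\Big|\le C\langle t\rangle^{i+2}\le C\langle t\rangle^{3i}\quad(i\ge1).
\]
Also, each $\eta$-derivative of a coefficient evaluated at $s=\eta t$ costs a factor $\langle t\rangle$. Since $W_0$ is bounded below, the chain rule gives $|\partial_\eta^{J+1}G|\le C\langle t\rangle^{3(J+1)}$. By Taylor's formula,
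\[
|G(\ep,y,t)|\le C(\ep\langle t\rangle^3)^{J+1}\le C\ep^{(J+1)/4}.
\]
In this computation a derivative in $(y,t)$ costs at most $\langle t\rangle^2$, so a derivative in $x$ costs at most $\ep^{-2}$. This proves \eqref{res}.

\emph{Step 3: stability.} The function $v:=u_\beta-u^*\in\cA$ solves
\[
-\ep^2\Delta v+qv=\cR(u^*),
\]
with $q$ given by \eqref{defq} for $v_1=u_\beta$ and $v_2=u^*$. By Theorem~\ref{th1}(i) and Step 1, both functions are uniformly bounded. Hence $q\ge c_1\muv$ for some $c_1>0$.

Let $\psi$ be a competitor for $T(e^{-\beta_0\zeta})$ with $\sup\psi\le C\beta$, as provided by Lemma~\ref{red}. Then $\Psi:=\psi+c_1^{-1}\sup\psi$ satisfies $-\ep^2\Delta\Psi+q\Psi\ge e^{-\beta_0\zeta}$. By \eqref{res} and Lemma~\ref{mp}(a),
\begin{equation}\label{stab}
|v|\le C\ep^{J/4}\Psi\le C\ep^{J/4-2}\qquad\text{in }\Rd .
\end{equation}

For the derivatives, write the equation as $\ep^2\Delta v=e^{-w^*}(1-e^{-v})-\cR(u^*)$. In $\cN\setminus\Gamma$ we have $\ep|\nabla(\beta\zeta)|\le C\sqrt{\beta\zeta}$. The quantities $\ep^n\nabla^n(\beta\zeta)$ for $n\ge2$, and $\ep^n\nabla^nu^*$ for $n\ge0$, are bounded there. So the smooth function $e^{-w^*}$ satisfies $\ep^n|\nabla^ne^{-w^*}|\le C_n$ in $\cN$. We apply interior elliptic estimates on balls of radius $\ep$, using \eqref{res} and \eqref{stab}. If $J$ is large in terms of $n$, they give $|\nabla^nv|\le C_n\ep^{J/4-2-2n}$ in a slightly smaller neighborhood of $\Sigma$, which we rename $\cN$.

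Given $N$ and $n$, choose $J$ so large that $J/4-2-2n\ge N+1$. By \eqref{equ} and \eqref{glue},
\[
r_N=\sum_{N<j\le J}\ep^j(u_j+\chi b_j)+O(\ep^{N+1}),
\]
both in $L^\infty(\Rd)$ and in $C^n(\cN\setminus\Gamma)$. The sum is $O(\ep^{N+1})$, and its derivatives of order $n$ are $O(\ep^{N+1-n})$. This completes the proof.\qed

\begin{proof}[Proof of Corollary~\ref{cor}]
Letting $|x|\to\infty$ in the expansion of $u_\beta$ gives
\[
\beta(c_\infty-c_\beta)=\sum_{j\le N}\ep^j\,\cH\varphi_j(\infty)+O(\ep^{N+1}).
\]
A smooth extension of $\cH\varphi$ to $\Rd$ has the form $\cH\varphi(\infty)+h^f$, where $f$ is supported in $\Sigma$ and $\int f=0$. Since $\int h^f\,d\omega_\Sigma=\int h^{\omega_\Sigma}f=0$, we have $\cH\varphi(\infty)=\int\varphi\,d\omega_\Sigma$. This gives the first formula.

Next, we expand the quadratic functional $\mathcal E$ around $\muv$ and use $\log\mub=-\beta\zeta-u_\beta$. We find
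\begin{equation}\label{free}
\beta\big(\mathcal E_\beta(\mub)-\mathcal E(\muv)\big)=\frac12\int u_\beta(\mub-\muv)-\int u_\beta\mub=-\frac12\int u_\beta(\mub+\muv).
\end{equation}
Insert \eqref{exp} into this integral and into $\int_\Omega\mub$. Up to $O(\ep^{N+1})$ in $L^1$, each integrand is the sum of two parts. One is a function on $\Sigma$ which is smooth in $\ep$. The other consists of terms which decay exponentially in $t=s/\ep$. Taylor expansion of these terms in the variables $(y,t)$ gives expansions to all orders. The volume element is $dx=\ep\rho(y)^{-1/2}(1+O(\ep t))\,dt\,dy$.

It remains to compute the leading terms. In the layer, to leading order,
\[
\mub=\rho\,e^{-U},\qquad\muv=\rho\,\indic_{t<0},\qquad u_\beta=U-\tfrac12t_+^2-\log\rho .
\]
The second formula follows from $\int_0^\infty e^{-U}=\int_0^\infty(1-U'')=U'(0)$. In \eqref{free}, the smooth part of $u_\beta(\mub+\muv)$ is $-2\rho\log\rho+O(\ep^2)$. Its leading layer term is
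\[
\rho\,\big(U-\tfrac12t_+^2\big)\big(e^{-U}+\indic_{t<0}\big)-\rho\log\rho\,\big(e^{-U}-\indic_{t<0}\big).
\]
The last factor equals $-(U-\frac12t_+^2)''$, whose integral over $\R$ is zero. This gives the third formula.
\end{proof}

\end{document}
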